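# Removing the Bias–Variance Trade-Off in Subsampling Metropolis–Hastings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling makes a Metropolis–Hastings (MH) step cheap, but it biases posterior estimates. For $n$ data points and a budget of $E$ epochs, Liu (2025) obtained a mean squared error (MSE) of order $(n\sigma_0^2/E)^{1/2}$ with a subsample size growing like $E^{1/2}$. Here $\sigma_0$ bounds the expected standard deviation of the individual log-likelihood ratios. We show that the bias can be removed for a constant factor in cost. A signed correction to the same approximate chain gives an exactly unbiased estimator, with a subsample size independent of $E$ and with $\mathrm{MSE}=O((1+n^2\sigma_0^2)/(nE))$. No bound on individual terms, Lipschitz condition, or stationary start is needed. We also prove that the better of this estimator and exact MH is minimax optimal, up to a constant factor, among all algorithms that query individual log-likelihood terms. This holds for each fixed ergodicity coefficient, and the dependence on that coefficient is sharp up to a squared logarithm. The upper bound extends to geometrically ergodic chains.

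**Keywords:** approximate MCMC; subsampling; unbiased estimation; coupling; minimax rates

**MSC:** 62F15; 65C05; 60J22

## 1. Introduction

For a posterior built from $n$ observations, each exact MH step evaluates $n$ log-likelihood terms. A common remedy is to estimate their sum from a subsample of size $m$ [1,2]. This changes the stationary distribution, and the change is usually controlled by perturbation bounds for Markov kernels [3,4]. Following this route, Liu [5, Theorem 1] studied the ergodic average of a function $f$ with $\|f\|_\infty\le1$, under a budget of $nE$ evaluations. When the exact and approximate chains have ergodicity coefficients of order $\alpha$, that theorem bounds the MSE by a constant multiple of

$$
\frac{m}{\alpha nE}+\frac1{\alpha^2}\left(\frac{n^2\sigma_0^2\ln(2/\delta_1)}{m}+\frac{n^2R_0^2\ln^2(2/\delta_1)}{m^2}+\delta_1^2\right).\tag{1}
$$

Here $\sigma_0$ and $R_0$ control the standard deviation and the range of the individual log-likelihood ratios, and $\delta_1\in(0,1)$ is a tolerance. Balancing the leading terms gives $m\asymp E^{1/2}$ and an MSE bound of order $E^{-1/2}$.

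Three lines of work do better with additional structure. The first reduces the bias. Nicholls, Fox and Muir Watt [6] used a normal approximation and a coupling to obtain a bias of order $1/m$, and variance corrections reduce it further [7,8]. The second removes the bias by exact subsampled transitions [9–11]. These require known bounds on every term, and their cost grows with those bounds. A variance bound is a much weaker resource. For example, log-concave sampling from stochastic gradients with only bounded variance has a cost polynomial in the inverse accuracy [12].

The third line, and the closest to ours, allows signed weights [13]. The block-Poisson method [14] is consistent, and it satisfies a central limit theorem when its asymptotic variance is finite. That variance depends on the mean sign and on a soft lower bound for the log-likelihood estimates, and the tuning is derived under idealized conditions. In the other direction, Johndrow, Pillai and Smith [15] proved lower bounds on the cost of subsampling chains for specific model classes. To our knowledge, the smallest MSE attainable from $n$, $E$, $\sigma_0$ and $\alpha$ has not been determined.

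We determine it here. For fixed $\alpha$, it is

$$
\mathrm{MSE}^\star\asymp\min\left\{1,\ \frac{\min\{n,\,1+n^2\sigma_0^2\}}{nE}\right\}.\tag{2}
$$

Exact MH already has error of order $1/E$. The content of (2) is the coefficient of $1/E$, and the fact that a variance bound alone attains it. Our estimator realizes (1) with the whole bias term deleted. The lower bound covers all adaptive algorithms, including exact subsampling methods that know $R_0$.

The construction draws on several known ideas. We use coupled chains to estimate solutions of the Poisson equation and to remove initialization bias [16–18]. We use randomized telescoping sums [19,20] together with medians of means [21]. We also sample a perturbation series for the stationary distribution [22], in the manner of the von Neumann–Ulam method [23]. The new step is to compare the approximate kernel with a possibly signed reversible kernel. The two differ only at the order of the noise variance, and their difference has a cheap unbiased estimator. The series can then be sampled by a subcritical branching process.

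Section 2 constructs the estimator and bounds its MSE. Section 3 proves optimality and treats control variates and geometric ergodicity. Section 4 concludes, and Appendix A contains the proofs.

## 2. Bias Removal for the Approximate MH

### 2.1. Approximate MH Algorithm

Let $\Theta$ be a standard Borel space, and let $\pi(\theta)\propto p(\theta)\exp\sum_{i=1}^n\ell_i(\theta)$, with $p>0$ and real-valued $\ell_i$. The proposal density satisfies $q(z\mid x)>0$ if and only if $q(x\mid z)>0$. A proposal that leaves $\Theta$ counts as a proposal of the current state, and $Q$ denotes the resulting kernel. The exact MH kernel $P$ accepts $z$ from $x$ with probability $1\wedge e^{L(x,z)}$, where

$$
L(x,z)=\ln\frac{\pi(z)q(x\mid z)}{\pi(x)q(z\mid x)},\qquad L(x,x)=0 .
$$

Write $\ell_i(x,z)=\ell_i(z)-\ell_i(x)$, and let $\bar\ell(x,z)$ be the average over $i$. Put

$$
\sigma^2(x,z)=\frac1n\sum_{i=1}^n\big(\ell_i(x,z)-\bar\ell(x,z)\big)^2,\qquad R(x,z)=\max_i|\ell_i(x,z)-\bar\ell(x,z)| .
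$$

A *$k$-estimate* of $L(x,z)$ replaces $\sum_i\ell_i(x,z)$ by $\frac nk\sum_{j=1}^k\ell_{I_j}(x,z)$, with independent uniform indices $I_j$. It costs $2k$ evaluations, and one epoch is $n$ evaluations. The approximate kernel $\hat P$ accepts with probability $1\wedge e^{\hat L}$, where $\hat L$ is a fresh $m$-estimate. Thus

$$
\mathbb E\hat L=L,\qquad \operatorname{Var}\hat L=u(x,z):=\frac{n^2\sigma^2(x,z)}{m}.
$$

Given a path $\theta_0,\dots,\theta_K$ of $\hat P$, the estimator of $\pi_f=\int f\,d\pi$ studied in [5] is $\hat\pi_f=K^{-1}\sum_{t<K}f(\theta_t)$.

### 2.2. The Corrected Estimator

We factor the acceptance function through Barker's logistic rule:

$$
1\wedge e^t=\varphi(t)\rho(t),\qquad \varphi(t)=\frac1{1+e^{-t}},\qquad \rho(t)=1+e^{-|t|}.
$$

Define

$$
a^*(x,z)=\varphi(L)\,\mathbb E\rho(\hat L),\qquad d(x,z)=a^*(x,z)-\mathbb E[1\wedge e^{\hat L}].
$$

The quantity $a^*$ lies in $[0,2]$, so it need not be a probability.

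**Lemma 1.** *The measure $\pi(dx)Q(x,dz)a^*(x,z)$ is symmetric, and $|d|\le u/2$.*

We next estimate $d(x,z)$. A *$k$-median* is the median of three independent $k$-estimates. Draw $J\ge1$ with $\mathbb P(J=j)=p_j=2\cdot3^{-j}$. Given $J$, draw independently:

- three $m$-estimates $Y_0,Y_1,Y_2$ and an $m$-median $A_0$;
- a $2^Jm$-estimate $Y$, a $2^Jm$-median $A^+$, and a $2^{J-1}m$-median $A^-$.

With $T(a,y)=\varphi(a)+\varphi'(a)(y-a)$, set

$$
\begin{aligned}
D_0&=T(A_0,Y_0)-\varphi(Y_0),\qquad D_1=\frac{T(A^+,Y)-T(A^-,Y)}{p_J},\\
D_2&=\tfrac12\big(\varphi(Y_1)-\varphi(Y_2)\big)\big(\rho(Y_1)-\rho(Y_2)\big),\qquad D=(D_0+D_1)\rho(Y_1)-D_2 .
\end{aligned}
$$

The *weight* $W$ for $(x,z)$ equals $\operatorname{sign}(D)\max\{1,|D|\}$ with probability $\min\{1,|D|\}$, and equals zero otherwise.

**Lemma 2.** *The weight satisfies $\mathbb EW=d$ and $\mathbb EW^2\le6u+18u^2$, and $|W|\ge1$ whenever $W\ne0$. Its expected cost is at most $56m$ evaluations.*

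A *coupled step* from $x\neq y$ is defined as follows. Draw $z\sim\frac12(Q(x,\cdot)+Q(y,\cdot))$ and an independent $U\sim U(0,1)$. Let $r$ be the density of $Q(x,\cdot)$ with respect to $Q(x,\cdot)+Q(y,\cdot)$. Using fresh $m$-estimates, set

$$
X'=\begin{cases}z,&U\le r(z)\,(1\wedge e^{\hat L(x,z)}),\\x,&\text{otherwise},\end{cases}\qquad
Y'=\begin{cases}z,&U\le(1-r(z))(1\wedge e^{\hat L(y,z)}),\\y,&\text{otherwise}.\end{cases}
$$

An estimate is not computed when its prefactor is zero. Maximal couplings of exact MH kernels are given in [24]. The step above gives up a factor of two, but it does not require the acceptance probabilities to be known.

**Lemma 3.** *Each coordinate moves according to $(I+\hat P)/2$, and*

$$
\mathbb P(X'=Y')\ge\frac12\left(1-\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}-\int Q(x,dz)\sqrt{u(x,z)}-\int Q(y,dz)\sqrt{u(y,z)}\right).
$$

Algorithm 1 combines these components. Every call uses fresh independent randomness.

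> **Algorithm 1: Corrected Subsampling MH**
>
> **Input:** $f$, an initial state $\theta_0$, and positive integers $m,K$.
>
> **Procedure $\hat F(x)$.** Draw $z\sim Q(x,\cdot)$ and a weight $W$ for $(x,z)$. If $W=0$, return $f(x)$. Otherwise return $f(x)+W\hat H(z,x)$.
>
> **Procedure $\hat H(x,y)$.** If $x=y$, return $0$. Otherwise make a coupled step to $(X',Y')$ and return $\frac12\big(\hat F(x)-\hat F(y)\big)+\hat H(X',Y')$.
>
> **Output.** Run $\hat P$ to obtain $\theta_0,\dots,\theta_K$, and return
> $$\tilde\pi_f=\frac1K\left(\sum_{t=0}^{K-1}\hat F(\theta_t)+\hat H(\theta_K,\theta_0)\right).$$

### 2.3. Bias–Variance Analysis

We keep two hypotheses from [5]: its Assumption 3 and the bound $\sigma_0$ in its Equation (8).

**Assumption 1.** *For some $\alpha\in(0,1)$, we have $\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le1-\alpha$ for all $x,y$.*

**Assumption 2.** *For all $x$, we have $\int Q(x,dz)\,\sigma(x,z)\le\sigma_0$.*

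Write $s=n\sigma_0$. Assumption 2 concerns only a first moment over proposals, but together with Assumption 1 it also controls the second.

**Lemma 4.** *Under Assumptions 1 and 2, $\sigma(x,y)\le2\sigma_0/\alpha$ for all $x,y$. Consequently,*

$$
u\le\frac{4s^2}{\alpha^2m},\qquad\int Q(x,dz)\sqrt{u(x,z)}\le\frac s{\sqrt m},\qquad\int Q(x,dz)\,u(x,z)\le\frac{2s^2}{\alpha m}.
$$

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $m\ge512\,n^2\sigma_0^2/\alpha^2$, and let $K\ge4/\alpha$. For every bounded $f$ and every $\theta_0$, Algorithm 1 terminates almost surely and uses at most $232\,mK$ evaluations in expectation. Its output satisfies*

$$
\mathbb E\tilde\pi_f=\pi_f,\qquad \mathrm{MSE}(\tilde\pi_f)\le\frac{288\,\|f\|_\infty^2}{\alpha K}.\tag{3}
$$

*Moreover, for every $E>0$, a restarted version that never exceeds $nE$ evaluations satisfies*

$$
\mathrm{MSE}\le C\|f\|_\infty^2\,\frac{m}{\alpha nE},\tag{4}
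$$

*where $C$ is an absolute constant.*

**Remark 1.** *Bound (4) is the first term of (1). The condition on $m$ has the same order as one already present in [5], whose Assumption 4 forces $m>16(\ln2)\,n^2\sigma_0^2/\alpha^2$. Choosing $m$ requires only an upper bound on $\sigma_0/\alpha$. Exact unbiasedness is claimed for Algorithm 1 and not for its restarted version.*

Lemmas 1 and 4 also sharpen (1) for the uncorrected average. The next result is a non-asymptotic form of the $1/m$ bias order found in [6], and it uses no normal approximation.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $m\ge16\,n^2\sigma_0^2/\alpha^2$. Then $\hat P$ has a unique stationary law. If the chain starts from that law, then*

$$
\mathrm{MSE}(\hat\pi_f)\le\|f\|_\infty^2\left(\frac8{\alpha K}+\frac{16\,n^4\sigma_0^4}{\alpha^4m^2}\right).
$$

To compare the bounds, put $\zeta=n\sigma_0^2/(\alpha^3E)$ and $m=ts^2/\alpha^2$. The variance term is then of order $t\zeta$. The squared bias term is at least of order $t^{-1}$ in (1), is of order $t^{-2}$ in Theorem 2, and vanishes in Theorem 1. Optimizing over $t$ gives the following.

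**Corollary 1.** *Under Assumptions 1 and 2, let $\|f\|_\infty\le1$, $n\sigma_0\ge\alpha$ and $\zeta\to0$.*

- ***Bound of [5].*** *Bound (1) gives at best $O(\zeta^{1/2})$, with $m\propto E^{1/2}$.*
- ***Uncorrected average.*** *The MSE is $O(\zeta^{2/3})$, with $m\propto E^{1/3}$.*
- ***Corrected estimator.*** *The MSE is $O(\zeta)$, with $m$ independent of $E$.*

### 2.4. Toy Example

An exact calculation shows that tuning $m$ cannot replace the correction. Take $\Theta=\{0,1\}$, a uniform prior, $q\equiv1/2$, and $f(\theta)=\theta$. For even $n$, let $\ell_i(0)=0$ and $\ell_i(1)=(\xi_i-1)/n$, where half of the $\xi_i$ equal $1$ and half equal $-1$. The assumptions hold with $\alpha=1/2$ and $\sigma_0=1/(2n)$.

The approximate chain always accepts $1\to0$. It accepts $0\to1$ with probability $a_m=e^{-1}\cosh(1/m)^m$. Its stationary mean is $a_m/(1+a_m)$, which differs from $\pi_f$ by an amount of exact order $1/m$. Its second eigenvalue is $(1-a_m)/2\in(0,1/2)$, so the stationary variance of $\hat\pi_f$ has exact order $1/K$. With $K=nE/(2m)$,

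$$
\mathrm{MSE}(\hat\pi_f)\asymp\frac m{nE}+\frac1{m^2}.
$$

The best choice of $m$ gives order $(nE)^{-2/3}$. Theorem 1 gives $O((nE)^{-1})$ with $m=512$.

## 3. Comparison of Subsampling and Exact MH

### 3.1. Minimax Analysis

Consider all problems $(\Theta,p,q,f,\ell_1,\dots,\ell_n)$ that satisfy Assumptions 1 and 2, $\|f\|_\infty\le1$, and

$$
\sup_x\int Q(x,dz)R(x,z)\le R_0 .
$$

The value $R_0=\infty$ imposes no range condition. An algorithm knows $\Theta,p,q,f$ and the constants. It may request at most $nE$ values $\ell_i(\theta)$, choosing the pairs $(i,\theta)$ adaptively and at random, and it may output any estimate. Let $\mathrm{MSE}^\star(R_0)$ be the infimum of the worst-case MSE over these algorithms. Define

$$
\Psi(v)=\min\left\{1,\ \frac{\min\{n,1+v\}}{\alpha nE}\right\}.
$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$, $E>0$, $\sigma_0\ge0$ and $\alpha\in(0,1/2]$,*

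$$
c\,\Psi\!\left(\frac{n^2\sigma_0^2}{\alpha^2\ln^2(1/\alpha)}\right)\le\mathrm{MSE}^\star(\infty)\le C\,\Psi\!\left(\frac{n^2\sigma_0^2}{\alpha^2}\right).\tag{5}
$$

*For every $R_0\ge\sigma_0$,*

$$
\mathrm{MSE}^\star(R_0)\ge c\,\min\left\{1,\ \frac{\min\{n,1+n^2\sigma_0^2\}}{nE}\right\}.\tag{6}
$$

For fixed $\alpha\le1/2$, this proves (2) for every $R_0\in[\sigma_0,\infty]$. The range bound $R_0$ therefore cannot improve the worst-case rate. Inequality (5) also shows that the exponent of $\alpha$ in $\zeta$ is optimal.

### 3.2. Consequences for Control Variates

Fix $\alpha$. By (2), subsampling improves on the worst-case order of exact MH precisely when $\sigma_0=o(n^{-1/2})$. Without control variates, [5, Theorem 2] gives $\sigma_0=O(n^{-1/2})$. That information alone cannot yield a speed-up, in agreement with [15].

Now let $g_i$ be the Taylor polynomial of $\ell_i$ of degree $k\ge1$ at a fixed point of $\Theta$. Replacing $\ell_i$ by $\ell_i-g_i+n^{-1}\sum_jg_j$ leaves $\pi$ and $P$ unchanged. Suppose that $\Theta$ is a convex set of fixed dimension and diameter $O(n^{-1/2})$, and that the derivatives of order $k+1$ are uniformly bounded. Taylor's theorem then gives $\sigma_0=O(n^{-(k+1)/2})$.

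After the coefficients have been computed, Theorem 1 yields

$$
m=O(1),\qquad\mathrm{MSE}=O(n^{-1}E^{-1}),
$$

already for $k=1$. For comparison, [5, Theorem 3] gives $O(n^{-1}E^{-1/2})$ for $k=2$ with an idealized moving expansion point.

### 3.3. Extension to Geometrically Ergodic Chains

Random walk chains on $\mathbb R^p$ do not satisfy Assumption 1. Algorithm 1 also works under the following drift condition.

**Assumption 3.** *There are a function $V\ge1$, constants $\alpha,\gamma\in(0,1)$, and constants $b,\Lambda,\sigma_1>0$ such that:*

1. *$PV\le(1-\gamma)V+b$;*
2. *$\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}\le1-\alpha$ whenever $V(x)+V(y)\le8b/\gamma$;*
3. *$\int Q(x,dz)\,(V(x)+V(z))\,(1+\sigma^4(x,z)/\sigma_1^4)\le\Lambda V(x)$ for all $x$.*

The third condition holds, for example, for Lipschitz $\ell_i$, a Gaussian random walk proposal, and $V(\theta)=e^{c\|\theta\|}$. Indeed, $\sigma(x,z)$ is then at most a multiple of $\|z-x\|$, and $V(z)\le V(x)e^{c\|z-x\|}$.

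**Theorem 4.** *Under Assumption 3, there is $C=C(\alpha,\gamma,b,\Lambda)$ with the following property. If $m\ge Cn^2\sigma_1^2$, $K\ge C$ and $|f|\le\sqrt V$, then Algorithm 1 is unbiased for every $\theta_0$. Its MSE is at most $CV(\theta_0)/K$, and its expected cost is at most $CV(\theta_0)mK$.*

## 4. Conclusions and Future Work

The bias of subsampling MH can be removed with a subsample size that does not grow with the budget. Under fewer hypotheses than in [5], the resulting MSE bound is the square of the one obtained there. Together with exact MH, the corrected estimator attains the minimax rate (2).

Several questions remain. The two sides of (5) differ by up to a factor of order $\ln^2(1/\alpha)$. Our lower bounds use finite state spaces with specially chosen proposals, so they do not exclude faster rates for smooth, low-dimensional models. Finally, our constants are conservative and we report no numerical experiments, so practical tuning is left open.

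## Appendix A. Proofs of Main Results

We first prove the four lemmas. Proposition A1 then analyzes the recursion in a form that gives both Theorems 1 and 4. The lower bounds come last.

We repeatedly use $0\le\varphi'\le1/4$ and $|\varphi''|\le1/10$. The functions $\rho$ and $t\mapsto1\wedge e^t$ are 1-Lipschitz, and $1\le\rho\le2$. In particular,

$$
\mathbb E\big|1\wedge e^{\hat L}-1\wedge e^L\big|\le\sqrt u.\tag{A1}
$$

**Proof of Lemma 1.** The estimate $\hat L(z,x)$ has the law of $-\hat L(x,z)$, and $\rho$ is even. Hence $\mathbb E\rho(\hat L)$ is symmetric in $(x,z)$. So is

$$
\pi(x)q(z\mid x)\varphi(L)=\frac{\pi(x)q(z\mid x)\,\pi(z)q(x\mid z)}{\pi(x)q(z\mid x)+\pi(z)q(x\mid z)}.
$$

This proves the first claim. For the second, write

$$
d=\rho(L)\,\mathbb E[\varphi(L)-\varphi(\hat L)]+\mathbb E\big[(\varphi(L)-\varphi(\hat L))(\rho(\hat L)-\rho(L))\big].
$$

Since $\mathbb E\hat L=L$, Taylor's theorem bounds the first term by $u/10$ in absolute value. The second is bounded by $u/4$. □

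**Proof of Lemma 2.** Let $A$ be the median of three independent estimates whose errors $Z_1,Z_2,Z_3$ have variance at most $v$. At least two of the $|Z_i|$ are as large as $|A-L|$. Therefore

$$
\mathbb E(A-L)^4\le\sum_{i<j}\mathbb EZ_i^2Z_j^2\le3v^2.\tag{A2}
$$

We have $|D_0|\le\min\{(Y_0-A_0)^2/20,\ |Y_0-A_0|/4\}$. By independence and (A2), $\mathbb E(Y_0-A_0)^2\le(1+\sqrt3)u\le3u$. Hence

$$
\mathbb E|D_0|\le3u/20,\qquad\mathbb ED_0^2\le3u/16 .
$$

For $D_1$, condition on $J=j$ and put $v=2^{1-j}u$. For $A=A^\pm$,

$$
T(A,Y)-T(L,Y)=\big[T(A,L)-\varphi(L)\big]+\big(\varphi'(A)-\varphi'(L)\big)(Y-L).
$$

The bracket is at most $(A-L)^2/20$ in absolute value. By (A2) and the independence of $A$ and $Y$, the right side has $L^2$ norm at most $(\sqrt3/20+3^{1/4}/10)v\le v/4$. Thus $T(A^+,Y)-T(A^-,Y)$ has $L^2$ norm at most $2^{-j}u$. It follows that

$$
\mathbb E|D_1|\le u,\qquad\mathbb ED_1^2\le\sum_{j\ge1}\frac{4^{-j}u^2}{p_j}=\frac32u^2 .
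$$

Finally, $|D_2|\le\min\{(Y_1-Y_2)^2/8,\ 1/2\}$, so $\mathbb E|D_2|\le u/4$ and $\mathbb ED_2^2\le u/8$. These bounds give $\mathbb E|D|\le3u$ and $\mathbb ED^2\le3u+18u^2$. Hence $\mathbb EW^2\le\mathbb E(|D|+D^2)\le6u+18u^2$.

For the mean, let $t_j=\mathbb ET(A,L)$ for a $2^jm$-median $A$. By (A2), $t_j\to\varphi(L)$. Since $T$ is affine in its second argument,

$$
\mathbb E(D_0+D_1)=t_0-\mathbb E\varphi(\hat L)+\sum_{j\ge1}(t_j-t_{j-1})=\varphi(L)-\mathbb E\varphi(\hat L).
$$

Also, $\mathbb ED_2=\operatorname{Cov}(\varphi(\hat L),\rho(\hat L))$, and $Y_1$ is independent of $D_0+D_1$. Therefore

$$
\mathbb EW=\mathbb ED=\varphi(L)\,\mathbb E\rho(\hat L)-\mathbb E[\varphi(\hat L)\rho(\hat L)]=d .
$$

The construction draws $6m+\frac{11}2\,2^Jm$ indices, and $\mathbb E2^J=4$. Each index costs two evaluations, which gives $56m$. □

**Proof of Lemma 3.** The marginals follow from $r(z)\,(Q(x,dz)+Q(y,dz))=Q(x,dz)$. Let $\nu=P(x,\cdot)\wedge P(y,\cdot)$, which has mass $1-\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}$.

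First use $L$ in place of $\hat L$. Both coordinates then move to a common point outside $\{x,y\}$ with probability $\nu(\Theta\setminus\{x,y\})/2$. If $z=y$, then $Y'=y$ automatically. So they meet at $y$ with probability $P(x,\{y\})/2\ge\nu(\{y\})/2$, and likewise at $x$. The total meeting probability is at least $\nu(\Theta)/2$.

By (A1), restoring $\hat L$ changes the first coordinate with probability at most $\frac12\int Q(x,dz)\sqrt{u(x,z)}$. The same argument applies to the second coordinate. □

**Proof of Lemma 4.** The quantity $\sigma(x,y)$ is the Euclidean distance between the centered versions of the vectors $n^{-1/2}(\ell_i(x))_i$ and $n^{-1/2}(\ell_i(y))_i$. It therefore satisfies the triangle inequality. With $\nu$ as above,

$$
\alpha\,\sigma(x,y)\le\int\nu(dz)\big(\sigma(x,z)+\sigma(y,z)\big)\le2\sigma_0 ,
$$

because a rejected move has distance zero. The three consequences follow from $\sqrt u=n\sigma/\sqrt m$ and Assumption 2. □

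**Proposition A1.** *Let $V\ge1$ and $w(x,y)=\mathbf 1\{x\ne y\}(V(x)+V(y))/2$. Suppose that, for some $\beta\in(0,1]$ and $\bar V<\infty$:*

- *(C1) the coupled step satisfies $\mathbb Ew(X',Y')\le(1-\beta)w(x,y)$ for all $x\neq y$;*
- *(C2) if $z\sim Q(x,\cdot)$ and $W$ is a weight for $(x,z)$, then $\mathbb E[W^2w(z,x)]\le\beta V(x)/8$;*
- *(C3) $\hat PV$ is finite, $\int V\,d\pi\le\bar V$, and $\mathbb EV(\theta_t)\le\bar V$ for all $t$.*

*If $|f|\le\sqrt V$ and $K\ge1/\beta$, then Algorithm 1 terminates almost surely and is unbiased. Its expected cost is at most $232\bar VmK$, and its MSE is at most $72\bar V/(\beta K)$.*

**Proof of Proposition A1.** *Step 1: Cost.* Give a call $\hat H(x,y)$ the size $w(x,y)$. Call it active if $x\ne y$, in which case its size is at least one. An active call creates at most three further calls of $\hat H$. Since $\mathbf 1\{W\ne0\}\le W^2$, their expected total size is at most

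$$
(1-\beta)w(x,y)+\frac\beta8\big(V(x)+V(y)\big)=\Big(1-\frac{3\beta}4\Big)w(x,y).
$$

Summing over generations, $\hat H(x,y)$ involves at most $4w(x,y)/(3\beta)$ active calls in expectation. In particular, it terminates almost surely.

The calls of $\hat H$ launched from the main path have expected total size at most $K\beta\bar V/8+\bar V$. As $K\ge1/\beta$, the expected number of active calls is at most $3K\bar V/2$. Conditionally on being made, each costs at most $4m+2\cdot56m=116m$ in expectation, excluding its descendants. The main path and its $K$ weights cost at most $58mK$ in expectation. The total is at most $232\bar VmK$.

*Step 2: Moments.* Let $\hat H_j$ be the recursion truncated at depth $j$. Thus $\hat H_0=0$, $\hat H_j(x,x)=0$, and for $x\ne y$,

$$
\hat F_j(x)=f(x)+W\hat H_j(z,x),\qquad\hat H_{j+1}(x,y)=G+\hat H_j(X',Y'),\qquad G=\tfrac12\big(\hat F_j(x)-\hat F_j(y)\big).
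$$

We prove by induction that

$$
\mathbb E|\hat H_j|\le\frac4\beta\sqrt w,\qquad\mathbb E\hat H_j^2\le\frac{24}{\beta^2}\,w.\tag{A3}
$$

We have $|W|\le W^2$, and $w(z,x)\ge V(x)/2$ for $z\ne x$. So (C2) gives $\mathbb E[|W|\sqrt{w(z,x)}]\le\beta\sqrt{2V(x)}/8$. Hence (A3) at depth $j$ implies

$$
\mathbb E|\hat F_j(x)|\le2\sqrt{V(x)},\qquad\mathbb E\hat F_j(x)^2\le\Big(2+\frac6\beta\Big)V(x)\le\frac8\beta V(x).\tag{A4}
$$

It follows that $\mathbb E|G|\le2\sqrt w$ and $\mathbb EG^2\le8w/\beta$. By (C1) and Jensen's inequality, $\mathbb E\sqrt{w(X',Y')}\le(1-\beta/2)\sqrt w$. Since $G$ is independent of $\hat H_j(X',Y')$,

$$
\mathbb E|\hat H_{j+1}|\le2\sqrt w+\frac4\beta\Big(1-\frac\beta2\Big)\sqrt w=\frac4\beta\sqrt w,
$$

$$
\mathbb E\hat H_{j+1}^2\le\frac{8w}\beta+\frac{16w}\beta+(1-\beta)\frac{24w}{\beta^2}=\frac{24w}{\beta^2}.
$$

This proves (A3). By Step 1, almost surely $\hat H_j=\hat H$ for all large $j$. Fatou's lemma gives (A3) and (A4) for $\hat H$ and $\hat F$. Uniform integrability gives $\mathbb E\hat H_j\to\mathbb E\hat H$.

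*Step 3: Mean.* Define $\Delta h(x)=\int Q(x,dz)\,d(x,z)(h(z)-h(x))$. By Lemmas 2 and 3 and induction, $\mathbb E\hat H_j(x,y)=h_j(x)-h_j(y)$, where

$$
h_0=0,\qquad h_{j+1}=\tfrac12\big(f+\Delta h_j+h_j+\hat Ph_j\big).
$$

The integrals converge absolutely by (A3), (C2) and (C3). In the limit, $\mathbb E\hat H(x,y)=h(x)-h(y)$ for a function $h$, which is $\pi$-integrable by (A3). Normalize it so that $\int h\,d\pi=0$. Integrating (A3) over $y\sim\pi$ gives $h(x)^2\le8(V(x)+\bar V)/\beta^2$. Therefore

$$
\mathbb Eh(\theta_t)^2\le16\bar V/\beta^2.\tag{A5}
$$

Put $F=\mathbb E\hat F=f+\Delta h$. Taking expectations in the definition of $\hat H$ shows that $F-h+\hat Ph$ is constant. By Lemma 1,

$$
\int(\Delta h+\hat Ph-h)\,d\pi=\iint\pi(dx)Q(x,dz)\,a^*(x,z)\big(h(z)-h(x)\big)=0 .
$$

The double integral converges absolutely by symmetry and $a^*\le2$. The constant is therefore $\pi_f$, that is,

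$$
F-\pi_f=h-\hat Ph.\tag{A6}
$$

*Step 4: Variance.* Let $M_K=\sum_{t<K}\big(h(\theta_{t+1})-\hat Ph(\theta_t)\big)$, which is a centered martingale. By (A6),

$$
K(\tilde\pi_f-\pi_f)=\sum_{t<K}\big(\hat F(\theta_t)-F(\theta_t)\big)+\big(\hat H(\theta_K,\theta_0)-h(\theta_K)+h(\theta_0)\big)+M_K .
$$

Given the main path, the terms preceding $M_K$ are independent and centered. This proves unbiasedness. By (A3) and (A4), these terms contribute at most $8K\bar V/\beta+24\bar V/\beta^2$ to the second moment.

Let $g=F-\pi_f$. By (A4) and (C3), $\mathbb Eg(\theta_t)^2\le9\bar V$. By (A6), $h^2-(\hat Ph)^2\le2hg$. Using (A5) and the Cauchy–Schwarz inequality,

$$
\mathbb EM_K^2=\sum_{t<K}\mathbb E\big[h(\theta_{t+1})^2-(\hat Ph(\theta_t))^2\big]\le\mathbb Eh(\theta_K)^2+2\sum_{t<K}\mathbb E[(hg)(\theta_t)]\le\frac{16\bar V}{\beta^2}+\frac{24K\bar V}\beta .
$$

Altogether, $K^2\,\mathrm{MSE}\le32K\bar V/\beta+40\bar V/\beta^2\le72K\bar V/\beta$. □

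**Proof of Theorem 1.** By scaling, assume $\|f\|_\infty=1$. Apply Proposition A1 with $V=\bar V=1$ and $\beta=\alpha/4$. By Lemmas 3 and 4, the meeting probability is at least $\alpha/2-s/\sqrt m\ge\alpha/4$, which is (C1). Lemma 4 also gives $u\le1/128$. So Lemma 2 yields

$$
\int Q(x,dz)\,\mathbb EW^2\le8\int Q(x,dz)\,u(x,z)\le\frac{16s^2}{\alpha m}\le\frac\alpha{32},
$$

which is (C2). Condition (C3) is immediate. This proves (3) and the cost bound.

For (4), let $B=nE$ and $K_j=\lfloor2^{-j}B/(928m)\rfloor$. Let $j_0\ge0$ be the number of integers $j\ge1$ with $K_j\ge4/\alpha$. For $j=1,\dots,j_0$, run Algorithm 1 independently with $K=K_j$, and abandon the run before it exceeds $2^{-j}B$ evaluations. Return the first completed output, or $0$ if there is none. The total cost is at most $B$.

By Markov's inequality, each run is abandoned with probability at most $1/4$. For $j\le j_0$, we have $K_j\ge2^{-j}B/(1856m)$. Also, $K_{j_0+1}<4/\alpha$ gives $2^{-j_0}\le9280\,m/(\alpha B)$. Hence

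$$
\mathrm{MSE}\le\sum_{j=1}^{j_0}4^{1-j}\frac{288}{\alpha K_j}+4^{-j_0}\le\frac{Cm}{\alpha B}.\qquad\square
$$

**Proof of Theorem 2.** By (A1) and Lemma 4, $\|\hat P(x,\cdot)-P(x,\cdot)\|_{\rm TV}\le s/\sqrt m\le\alpha/4$. Thus $\hat P$ contracts total variation by the factor $1-\alpha/2$, and it has a unique stationary law $\pi_m$.

By Lemma 1, $\pi\hat P(A)-\pi(A)=-\int\Delta\mathbf 1_A\,d\pi$ for every measurable $A$. Lemmas 1 and 4 bound this by $s^2/(\alpha m)$ in absolute value. Therefore

$$
\|\pi_m-\pi\|_{\rm TV}\le\Big(1-\frac\alpha2\Big)\|\pi_m-\pi\|_{\rm TV}+\frac{s^2}{\alpha m}.
$$

So the bias is at most $4\|f\|_\infty s^2/(\alpha^2m)$. The stationary covariance at lag $k$ is at most $2\|f\|_\infty^2(1-\alpha/2)^k$. Summing over lags bounds the variance by $8\|f\|_\infty^2/(\alpha K)$. □

**Proof of Theorem 4.** We use the weighted-distance argument of Hairer and Mattingly [25]. Put $\delta=n\sigma_1/\sqrt m$, and take $m$ large enough that $\delta\le1$ and $\delta\Lambda\le\min\{\gamma/2,\alpha/4\}$. For $j\in\{1,2,4\}$, we have $u^{j/2}\le\delta(1+\sigma^4/\sigma_1^4)$. Hence

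$$
\int Q(x,dz)\,(V(x)+V(z))\,u(x,z)^{j/2}\le\delta\Lambda V(x).\tag{A7}
$$

By (A1), this gives $\hat PV\le(1-\gamma/2)V+b$. It also gives $\int Q(x,dz)\sqrt u\le\alpha/4$. With $S=V(x)+V(y)$, a coupled step therefore satisfies

$$
\mathbb E[V(X')+V(Y')]\le(1-\gamma/4)S+b .
$$

Apply Proposition A1 to $\tilde V=1+\kappa V$, with $\kappa=\alpha/(4b)$ and $\beta=\alpha\gamma/16$. Off the diagonal, $w=1+\kappa S/2$. If $S\le8b/\gamma$, Lemma 3 gives a meeting probability of at least $\alpha/4$, so

$$
\mathbb Ew(X',Y')\le1-\frac\alpha8+\Big(1-\frac\gamma4\Big)\frac{\kappa S}2\le(1-\beta)w .
$$

If $S>8b/\gamma$, then $\kappa S/2>\alpha$, and hence $w\le\kappa S/\alpha$. In this case $\mathbb Ew(X',Y')\le w-\gamma\kappa S/16\le(1-\beta)w$. This proves (C1).

Lemma 2 and (A7) give $\mathbb E[W^2w(z,x)]\le12(1+1/\kappa)\delta\Lambda\tilde V(x)$. So (C2) holds once $\delta$ is below a constant depending only on $\alpha,\gamma,b,\Lambda$.

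The two drift inequalities give $\int V\,d\pi\le b/\gamma$ and $\mathbb EV(\theta_t)\le V(\theta_0)+2b/\gamma$. Hence (C3) holds with $\bar V\le CV(\theta_0)$. Since $|\sqrt\kappa f|\le\tilde V^{1/2}$, the proposition applies to $\sqrt\kappa f$, and rescaling completes the proof. □

**Proof of Theorem 3.** *Upper bound.* The output $0$ has MSE at most $1$. For $E\ge1$, exact MH produces $K=\lfloor E\rfloor$ states within the budget. From any start, Assumption 1 gives

$$
\big|\mathbb E[(f(\theta_i)-\pi_f)(f(\theta_j)-\pi_f)]\big|\le4(1-\alpha)^{|i-j|},
$$

so its MSE is at most $8/(\alpha K)$. The third option is (4) with $m=\max\{1,\lceil512s^2/\alpha^2\rceil\}$. The best of the three gives the upper bound in (5).

*A family of hard problems.* Write $B=nE$. Let $\Theta=\{0,1,\dots,N\}$, and call $1,\dots,N$ the leaves. For each leaf $j$, set

$$
q(0\mid0)=\tfrac12,\qquad q(j\mid0)=\tfrac1{2N},\qquad q(0\mid j)=\alpha,\qquad q(j\mid j)=1-\alpha,\qquad p(j)=\tfrac{p(0)}{2N}.
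$$

Let $\ell_i(0)=0$. Each leaf is either marked, with $\sum_i\ell_i(j)=\tau:=\ln(1/\alpha)$, or unmarked, with $\sum_i\ell_i(j)=0$. A proposal of $0$ is always accepted. Thus $P(x,\{0\})\ge\alpha$ for all $x$, and Assumption 1 holds.

Let $f$ be the indicator of the leaves. If the marked fraction is $\alpha t$, then

$$
\pi_f=\psi(t):=1-\frac2{3+(1-\alpha)t},\qquad\psi'\ge\frac1{16}\ \text{ on }[0,1].
$$

Fix $\varepsilon\in(0,1/2]$. Under hypotheses $0$ and $1$, mark the leaves independently with probabilities $y_0=\alpha$ and $y_1=\alpha(1-\varepsilon)$, respectively. Given the marks, the values at different leaves will be independent, with laws depending only on the marks. Suppose that:

1. every instance with marked fraction at most $2\alpha$ belongs to the class;
2. for every $N$ and every algorithm, the laws of the transcript satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le1/2$.

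We use Le Cam's two-point method [26]. By Pinsker's inequality, $\mathbb P_0\wedge\mathbb P_1$ has mass at least $1/2$. The two values $\psi(1)$ and $\psi(1-\varepsilon)$ differ by at least $\varepsilon/16$. So, under one hypothesis, the expected squared distance from the output to the corresponding value is at least $\varepsilon^2/2048$.

Outputs may be clipped to $[0,1]$. As $N\to\infty$, the instance belongs to the class with probability tending to one, and $\pi_f$ converges in probability to the corresponding value. Neither statement involves the algorithm. Hence

$$
\mathrm{MSE}^\star\ge\varepsilon^2/4096.\tag{A8}
$$

We check condition 2 by the chain rule. Repeated queries and queries at $0$ contribute nothing. By independence, the conditional law of a new answer depends only on earlier answers at the same leaf. We use the bound

$$
\mathrm{KL}\big(\mathrm{Ber}(\lambda_1)\,\|\,\mathrm{Ber}(\lambda_0)\big)\le\frac{(\lambda_1-\lambda_0)^2}{\lambda_0(1-\lambda_0)}.\tag{A9}
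$$

*Lower bound in (5).* Let $\kappa=1+s^2/(\alpha\tau)^2$ and $k=\lceil n/\kappa\rceil$. At an unmarked leaf, all terms are zero. At a marked leaf, a uniformly random set of $k$ terms equal $\tau/k$, and the others are zero. A marked leaf has

$$
\sigma(0,j)=\frac\tau n\sqrt{\frac nk-1}\le\frac{\sigma_0}\alpha .
$$

Thus Assumption 2 holds whenever the marked fraction is at most $2\alpha$.

Once a leaf has given a nonzero answer, its later answers have the same law under both hypotheses. Consider a new query at a leaf whose earlier answers were all zero. Given that the leaf is marked, let $G$ be the probability of those zeros. Let $g\le\min\{G,k/n\}$ be the probability of those zeros followed by a nonzero answer. Under marking probability $y$, the new answer is nonzero with probability

$$
\lambda(y)=\frac{yg}{1-y(1-G)} .
$$

If $g=0$, the query contributes nothing. Otherwise, $\lambda'\le4g$ on $[0,1/2]$ and $\alpha g\le\lambda(\alpha)\le\alpha\le1/2$. By (A9), the query contributes at most

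$$
\frac{(4g\alpha\varepsilon)^2}{\alpha g/2}\le\frac{32\alpha\varepsilon^2k}n .
$$

Condition 2 therefore holds with $\varepsilon^2=\min\{1/4,\ n/(64\alpha Bk)\}$. Since $n/k\ge\min\{n,\kappa\}/2$, inequality (A8) proves the lower bound in (5).

*Lower bound (6).* Taking $k=n$ above gives $\sigma=R=0$ and the lower bound $c\min\{1,1/B\}$. This proves (6) when $n<16$ or $s<16$.

Suppose that $n,s\ge16$. Use the hard family with $1/2$ in place of $\alpha$. It satisfies Assumption 1 for every $\alpha\le1/2$. Let $n_0=\lfloor n/2\rfloor$ and $k=\lceil n/s\rceil\le n/8$. At leaf $j$, choose a uniformly random index set $S_j$, of size $n_0+k$ if the leaf is marked and of size $n_0$ otherwise. Set

$$
\ell_i(j)=\frac{\ln2}k\Big(\mathbf 1\{i\in S_j\}-\frac{n_0}n\Big).
$$

The sums are $\ln2$ and $0$, as required. Also, $\sigma(0,j)\le R(0,j)\le(\ln2)/k\le\sigma_0$, so every instance belongs to the class.

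Reveal the mark of a leaf for free after $\lceil n/8\rceil$ distinct queries there. This can only increase the divergence, and later answers at that leaf contribute nothing.

The prior log-odds of a mark differ between the hypotheses by $\ln\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$. By Bayes' rule, the posterior log-odds differ by the same amount. Since $\varphi'\le1/4$, the posterior probabilities differ by at most $\varepsilon$, and each revealed mark contributes at most $(3\varepsilon)^2/8\le2\varepsilon^2$. At most $8B/n$ marks are revealed.

Before its mark is revealed, a leaf has received fewer than $n/8$ queries. Given either value of the mark, the next index lies in $S_j$ with probability in $[1/4,3/4]$. These two probabilities differ by at most $2k/n$. By (A9), the query contributes at most $\frac{16}3(2\varepsilon k/n)^2\le22\varepsilon^2k^2/n^2$. Using $k/n\le1/s+1/n$, we obtain

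$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le B\varepsilon^2\left(\frac{22k^2}{n^2}+\frac{16}n\right)\le\frac{104\,B\varepsilon^2}{\min\{n,s^2\}} .
$$

Take $\varepsilon^2=\min\{1/4,\ \min\{n,s^2\}/(208B)\}$. Then (A8) gives (6). □
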